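# The size and conditioning of reduced Newton systems for out-of-focus deblurring on a black background

Claude

*Autonomous unpublished manuscript*

*Keywords:* Nonnegative least squares; Image deblurring; Reduced Newton method; Inactive set; Condition number

**Abstract.** Reduced Newton methods for nonnegatively constrained Tikhonov deblurring eventually solve linear systems only on the pixels where the restored image is positive. We determine the size of these systems for out-of-focus blur of radius $r$, white Gaussian noise and regularization parameter $\lambda^2$. In black regions far enough from any object, the expected fraction of positive pixels is, up to absolute constants, $\max\{r^{-2},(\lambda/r)^{8/9}\}$ for gradient regularization with $\lambda\le r$, and $\max\{r^{-2},\lambda^{8/5}\}$ for identity regularization with $\lambda\le1$. For an entirely black image with $n$ pixels we also determine the condition number, with high probability and up to a factor $n^{o(1)}$. This requires that the image be at least $r\log n$ pixels wide and that $\lambda$ exceed $r^{-5/4}$ by a suitable factor $n^{o(1)}$. For identity regularization, the result is the fifth root of the condition number of the full system.

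## 1. Introduction

Consider the nonnegatively constrained Tikhonov problem

$$\min_{x\ge0}\ \frac12\|Ax-b\|^2+\frac12\lambda^2\|Bx\|^2,\tag{1}$$

where $b\in\mathbb R^n$ is a blurred and noisy image, $A$ is the blurring matrix, and $B$ is the identity or the discrete gradient. Let $x^*$ be its solution and let $\mathcal I_*=\{i:x_i^*>0\}$ be the inactive set.

The Reduced Newton method of Morini, Porcelli and Chan [1] solves, near $x^*$, only a subsystem indexed by $\mathcal I_*$. They argue that this subsystem is small when the image is mostly black, and that it is better conditioned than the full one. Their experiments with out-of-focus blur support this. In the true Satellite image 89.81% of the pixels are active. The figure is 81–83% for the constrained solution and about 46% for the projected unconstrained solution.

However, noise makes some black pixels positive, and eigenvalue interlacing does not quantify the gain in conditioning. We therefore ask how large, and how ill-conditioned, the subsystem generated by a black background is.

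We answer this for out-of-focus blur of radius $r$, Neumann boundary conditions and white Gaussian noise. Let $\rho$ be the expected fraction of inactive pixels in a square of side $8r+1$ that is far enough from the objects in the image. Theorem 4.1 states that, with absolute constants,

$$\rho\asymp\begin{cases}\max\{r^{-2},(\lambda/r)^{8/9}\},& B=\nabla,\quad 0<\lambda\le r,\\ \max\{r^{-2},\lambda^{8/5}\},& B=I,\quad 0<\lambda\le1.\end{cases}\tag{2}$$

By comparison, for a black image the unconstrained solution is a centered Gaussian vector. Projecting it leaves on average half of the pixels positive, whatever $r$ and $\lambda$ are.

Suppose in addition that the whole image is black and $\lambda\ge r^{-5/4}$. Theorem 5.1 states that, with high probability, the condition number of the subsystem is at most $n^{o(1)}$ times

$$(r/\lambda)^{2/9}+(\lambda^4r^5)^{2/9}\quad(B=\nabla),\qquad\qquad\lambda^{-2/5}\quad(B=I).\tag{3}$$

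This is sharp up to $n^{o(1)}$ if the image is at least $r\log n$ pixels wide and $\lambda$ is not too close to $r^{-5/4}$.

To our knowledge, neither law has appeared before. The recent active set analysis in [2] still uses interlacing to bound the smallest eigenvalue of the subsystem. Pouchol and Verdier [3] give conditions under which unregularized nonnegative reconstructions become singular in the continuum limit. For $\lambda=0$, an invertible $A$ and pure noise, $\mathbb E|\mathcal I_*|$ is the statistical dimension of the cone generated by the columns of $A$; see [4]. Exact risk asymptotics are available when $A$ is a Gaussian random matrix [5]. Rates for the shrinking of supports are known in quadratically regularized optimal transport [6,7], where the cost is smooth and deterministic.

A heuristic explains the exponent $8/9$. The restored background has about one spike per blur disc, located at a peak of $A^Tb$. Since the blur has a sharp edge, this field has Brownian roughness. In suitable units, spreading a spike over a width $w$ loses $(w/r)^{1/2}$ in the fit, while its gradient penalty is $\lambda^2r^2w^{-4}$. Balancing the two gives $(w/r)^2=(\lambda/r)^{8/9}$.

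The proof borrows from the study of Gaussian maxima. Exponential functionals and the location of the maximum were used by Molchan [8], and shifts of the Gaussian measure were used in [8,9]. Sharp persistence asymptotics have since been obtained in [10,11]. Those results concern Gaussian fields, whereas our residual depends nonlinearly on the noise. We combine Gaussian shifts with the optimality conditions of (1), and use a recursion over scales to avoid logarithmic losses in (2).

The paper is organized as follows. Section 2 recalls the reduced system and fixes the model. Section 3 contains preliminary estimates. The size is analyzed in Section 4 and the conditioning in Section 5. Section 6 concludes.

## 2. The reduced Newton system

At an iterate $x^k$, the method in [1] selects the set $\mathcal I_k$ of components that are not close to a bound. It solves a system whose matrix is the corresponding principal submatrix of $A^TA+\lambda^2B^TB$, plus a diagonal correction. Near $x^*$ one has $\mathcal I_k=\mathcal I_*$, and at $x^*$ the correction vanishes on $\mathcal I_*$; see [1, Lemmas 4.2 and 4.3]. Thus we study

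$$(A^TA+\lambda^2B^TB)_{\mathcal I_*\mathcal I_*}.\tag{4}$$

We use the blur, noise, boundary conditions and two regularizers of [1, Section 6], but impose no upper bound on $x$.

Let $\Omega=\{1,\dots,N\}^2$ and $n=N^2$, and let $r$ be an integer with $1\le r\le N$. Neumann conditions [12] mean that every image is extended to $\mathbb Z^2$ by $x_z=x_{\tau(z)}$. Here $\tau:\mathbb Z^2\to\Omega$ folds the plane along the lines $z_1,z_2\in\frac12+N\mathbb Z$. Put

$$\mathcal D=\{z\in\mathbb Z^2:|z|\le r\},\qquad m=|\mathcal D|,\qquad(Ax)_i=\frac1m\sum_{z\in\mathcal D}x_{i+z}.$$

Let $L=B^TB$. We set $s=0$ if $B=I$. We set $s=1$ if $B=\nabla$, in which case $(Lx)_i=\sum_{|j-i|=1}(x_i-x_j)$. Throughout, $0<\lambda\le r^s$.

The data are $b=Ax_{\rm true}+\eta\xi$, where $\eta>0$ and $\xi$ is standard Gaussian in $\mathbb R^\Omega$. We call a pixel $o\in\Omega$ *dark* if $x_{\rm true}$ vanishes within distance

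$$C_0\,r\log(2+r\|x_{\rm true}\|_\infty/\eta)$$

of $o$. The absolute constant $C_0$ is fixed in Lemma 3.3.

It is convenient to rescale. Define

$$G=\sqrt m\,A,\quad K=G^2,\quad\alpha=m\lambda^2,\quad H=K+\alpha L,\quad f=Gb/\eta,\quad x=\frac{x^*}{\eta\sqrt m}.$$

The matrix (4) is a multiple of $H_{\mathcal I_*\mathcal I_*}$. With the residual $h=f-Kx$, the Karush–Kuhn–Tucker conditions read

$$x\ge0,\qquad\mu:=Hx-f=\alpha Lx-h\ge0,\qquad\mu_ix_i=0\ \text{ for all }i.\tag{5}$$

The relevant width and height are

$$w=\big\lceil(\lambda^4r^5)^{1/(4s+5)}\big\rceil\in[1,r],\qquad\delta=(w/r)^{1/2}.\tag{6}$$

The letters $c,C$ denote positive absolute constants which may change between occurrences, and $\asymp$ means equality up to such constants. Since $m\asymp r^2$,

$$\alpha\le C\delta w^{2+2s},\qquad\text{and}\qquad\alpha\asymp\delta w^{2+2s}\ \text{ if }\lambda\ge r^{-5/4}.\tag{7}$$

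Let $Q_R(i)=\{z\in\mathbb Z^2:|z-i|_\infty\le R\}$, and write $Q_R=Q_R(o)$ once $o$ is fixed. For $Q\subset\mathbb Z^2$ put

$$x(Q)=\sum_{z\in Q}x_z,\qquad\omega(Q)=|\{z\in Q:x_z>0\}|.$$

A *cell of mesh $R$* is one of the $R\times R$ squares in the standard tiling of $\mathbb Z^2$. We write $e_z$ for the unit vector at $z$, $v^i$ for the translate $v(\cdot-i)$, and $t^+=\max\{t,0\}$. The pairing $\langle\cdot,\cdot\rangle$ sums over $\mathbb Z^2$, while transposes refer to $\mathbb R^\Omega$.

All our operators are convolutions that commute with the reflections. For finitely supported $v$ define the image $\bar v_i=\sum_{\tau(z)=i}v_z$. Then

$$\bar v^Tx=\langle v,x\rangle,\qquad G\bar v=\overline{Gv},\qquad L\bar v=\overline{Lv}.$$

In particular, $G$ and $L$ are symmetric matrices. On a square of side at most $Cr$, the map $\tau$ is at most $C$-to-one. Hence $\|\bar v\|\le C\|v\|$ for $v$ supported in such a square. Also $\|\bar v\|\ge\|v\|$ if $v\ge0$, and $|\tau(z)-i|\le|z-i|$ for $i\in\Omega$.

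We need two standard facts for $s=1$. Let $A_R$ denote the blur of radius $R$. Comparison of Fourier symbols gives, both on $\ell^2(\mathbb Z^2)$ and on $\mathbb R^\Omega$,

$$I-A_R\preceq CR^2L,\qquad\alpha r^{-2}I\preceq CH.\tag{8}$$

The second inequality follows from the first, from $I-A^2\preceq2(I-A)$, and from $\lambda\le r$. We also have the localization identity

$$\langle\phi x,L(\phi x)\rangle=\langle\phi^2x,Lx\rangle+\sum_{\{i,j\}:|i-j|=1}(\phi_i-\phi_j)^2x_ix_j\tag{9}$$

for square-summable $\phi$, with products taken entry-wise.

## 3. Preliminary estimates

The kernel of $K$ is $K(z)=|\mathcal D\cap(\mathcal D+z)|/m$. It lies in $[0,1]$, equals $1$ at the origin, and vanishes for $|z|>2r$. We first describe its conical peak.

**Lemma 3.1.** *We have $K(z)\ge c$ for $|z|_\infty\le r-1$, and $|K(z)-K(z')|\le C|z-z'|/r$. For $z,u\in\mathbb Z^2$ with $|u|\le2r$,*

$$2K(z)-K(z+u)-K(z-u)=\frac2{\pi r}\big(|z+u|+|z-u|-2|z|\big)+O\big((|u|/r)^{4/3}\big).\tag{10}$$

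**Proof.** Let $W_R\subset\mathbb R^2$ be the intersection of the discs of radius $R$ centered at $0$ and $z$. If $|z|_\infty\le r-1$, then $W_r$ contains a disc of radius $r/4+1/\sqrt2$. This gives the first claim.

We count the lattice points of $W_r$ by the classical smoothing argument for the circle problem. For $R\asymp r$, the divergence theorem and van der Corput's lemma [13, Ch. VIII], applied to the boundary arcs, give $|\widehat{1_{W_R}}(\theta)|\le Cr^{1/2}|\theta|^{-3/2}$ uniformly in $z$. For a standard mollifier $\varphi_\varepsilon$ of radius $\varepsilon$,

$$1_{W_{r-\varepsilon}}*\varphi_\varepsilon\le1_{W_r}\le1_{W_{r+\varepsilon}}*\varphi_\varepsilon.$$

By Poisson summation, the count differs from the area by $O(r\varepsilon+r^{1/2}\varepsilon^{-1/2})$. Taking $\varepsilon=r^{-1/3}/2$ yields

$$K(z)=F(|z|/r)+O(r^{-4/3}),\qquad F(0)=1,\quad F'(t)=-\frac1\pi\sqrt{(4-t^2)^+}.$$

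This gives the Lipschitz bound. The gradient of $\zeta\mapsto F(|\zeta|)+2|\zeta|/\pi$ is Hölder continuous of order $1/2$ on $\mathbb R^2$. Its second differences with step $u/r$ are therefore $O((|u|/r)^{3/2})$, and (10) follows. □

Fix a smooth even function on $\mathbb R^2$ that is positive on $(-1,1)^2$ and zero elsewhere. Sample it at the points $u/(w+1)$, $u\in\mathbb Z^2$, and normalize the sum to one. The resulting vector $y\ge0$ is supported in $Q_w(0)$ and satisfies

$$y\le Cw^{-2},\qquad|y_u-y_{u'}|\le Cw^{-3}|u-u'|,\qquad\alpha|Ly|\le C\delta,\qquad\sum_u|u|y_u\ge cw.\tag{11}$$

The third bound uses (7). For integers $1\le p\le r/w$ define

$$\delta_p=\delta\sqrt p,\qquad\psi_p=\delta_p^{-1}G\Big(e_0-\sum_uy_ue_{pu}\Big),\qquad Z_p(i)=\langle\psi_p^i,\xi\rangle.$$

The next lemma shows that adding $\psi_p$ to the noise raises $f$ by a bump of width $pw$ and height $\delta_p$.

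**Lemma 3.2.** *We have $\|\psi_p\|\le C$, the vector $G\psi_p$ is supported in $Q_{3r}(0)$, and $G\psi_p=\beta_p+O(\delta_p^{5/3})$ uniformly, where*

$$0\le\beta_p(z)\le C\delta_p\min\{1,pw/|z|\},\qquad\beta_p(z)\ge c\delta_p\ \text{ for }|z|\le cpw.$$

*Moreover, $\beta_q\ge(q/p)^{1/2}\beta_p$ for $q\ge p$.*

**Proof.** The norm bound follows from $\|G(e_0-e_z)\|^2=2-2K(z)\le C|z|/r$. The support statement is immediate. Since $y$ is even, (10) gives the approximation with

$$\beta_p(z)=\frac1{\pi r\delta_p}\sum_uy_u\big(|z+pu|+|z-pu|-2|z|\big).$$

The bracket lies between $2(p|u|-|z|)^+$ and $\min\{2p|u|,p^2|u|^2/|z|\}$. Together with (11), this gives the displayed bounds. The bracket is also convex in $p$ and vanishes at $p=0$, which gives the last claim. □

Next we bound the mass of the solution near a dark pixel $o$. For a small absolute constant $\gamma>0$, put

$$U=1+\sup_{z\in\mathbb Z^2}e^{-\gamma|z-o|/r}|(G\xi)_z|.$$

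**Lemma 3.3.** *For suitable $\gamma$ and $C_0$, the following holds at every dark pixel $o$. For every $\xi$, we have $f=G\xi$ on $Q_{10r}$ and*

$$x(Q_{10r})\le CU.\tag{12}$$

*The function $U$ is $C$-Lipschitz in $\xi$, and $\mathbb Ee^{\sigma U}\le C_\sigma$ for every $\sigma\ge0$.*

**Proof.** Let $\phi_z=e^{-2\gamma|z-o|/r}$ and $v=\phi x\ge0$. By (5), (9) and the nonnegativity of the kernel $K$,

$$\langle\phi f,v\rangle=\langle\phi^2x,Hx\rangle\ge e^{-4\gamma}\langle v,Hv\rangle-Cs\gamma^2\alpha r^{-2}\|v\|^2.$$

By (8), we can fix $\gamma$ so that the right side is at least $\frac12\langle v,Kv\rangle$.

The vector $f-G\xi$ is bounded by $3r\|x_{\rm true}\|_\infty/\eta$ and vanishes at distance more than $2r$ from the support of $x_{\rm true}$. Choose $C_0$ so large that it vanishes on $Q_{10r}$ and is bounded by $e^{\gamma|z-o|/r}$ everywhere. Then $\phi_z|f_z|\le Ue^{-\gamma|z-o|/r}$. Summing over the cells $P$ of mesh $r$, and using Lemma 3.1 and the Cauchy–Schwarz inequality, we get

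$$c\sum_Pv(P)^2\le\langle v,Kv\rangle\le2\langle\phi f,v\rangle\le CU\Big(\sum_Pv(P)^2\Big)^{1/2}.$$

This proves (12).

Each $(G\xi)_z$ is a linear form in $\xi$ of norm at most $C$, so $U$ is $C$-Lipschitz. Within a cell $P$, the increment $(G\xi)_z-(G\xi)_{z'}$ has variance at most $C|z-z'|/r$. Dudley's entropy bound gives $\mathbb E\max_P|G\xi|\le C$, and summing the weights over the cells gives $\mathbb EU\le C$. Gaussian concentration completes the proof; see [14] for both tools. □

We now collect four consequences of (5). Put $T_i=\langle y^i,\mu\rangle/\delta\ge0$.

**Lemma 3.4.** *Let $o$ be dark. There is a nonrandom $g\ge0$, supported in $Q_w(0)$ and with $\sum_zg_z\le Cw^{2s}$, such that*

$$\omega(Q_{4r})\le\sum_{i\in Q_{5r}}\Big(1+\frac{h_i}{2\delta}\Big)^++Cw^2U,\tag{13}$$

$$x_i\le Cw^{-2}x(Q_w(i))+\alpha^{-1}\langle g^i,h^+\rangle\qquad(i\in\mathbb Z^2),\tag{14}$$

$$\langle y^o,f\rangle\le Cx(Q_{3r}),\tag{15}$$

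$$h_i\le\delta\,(Z_1(i)-T_i+CU)\qquad(i\in Q_{5r}).\tag{16}$$

*The left side of (15) is centered Gaussian with variance at least $c$.*

**Proof.** If $x_i>0$ then $\alpha(Lx)_i=h_i$. If $x_i=0$ then $(Lx)_i\le0$. Hence

$$\alpha Lx\le h^+,\qquad1_{\{x_i>0\}}+\frac{\alpha(Lx)_i}{2\delta}\le\Big(1+\frac{h_i}{2\delta}\Big)^+.\tag{17}$$

Take $0\le\phi\le1$, equal to $1$ on $Q_{4r}$ and to $0$ outside $Q_{5r}$, with $|L\phi|\le Cr^{-2s}$. By (7) and (12), $\alpha|\langle L\phi,x\rangle|\le C\delta w^2U$. Summing the second inequality in (17) against $\phi$ gives (13).

For $s=0$, (14) holds with $g=e_0$. For $s=1$, let $g$ be the Dirichlet Green function of $Q_w(0)$ with pole $0$; its sum is at most $Cw^2$. Let $v\ge0$ solve $Lv=h^+/\alpha$ in $Q_w(i)$ and vanish outside. Then $v_i=\alpha^{-1}\langle g^i,h^+\rangle$, and $x-v$ is subharmonic in $Q_w(i)$. The discrete harmonic measure of $\{|z-i|_\infty=R\}$, seen from $i$, has atoms at most $C/R$; see [15, Chs. 6 and 8]. Therefore

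$$R(x_i-v_i)\le C\sum_{|z-i|_\infty=R}x_z,\qquad1\le R\le w.$$

Summing over $R$ gives (14).

Since $\mu\ge0$, we have $\langle y^o,f\rangle\le\langle Hy^o,x\rangle$. The vector $Hy^o$ is bounded by $C$ and supported in $Q_{3r}$, which proves (15). The left side equals $\langle Gy^o,\xi\rangle$. The vector $Gy^o\ge0$ has sum $\sqrt m$ and is supported in $Q_{2r}$, so the variance is at least $m/|Q_{2r}|\ge c$.

Finally, $\delta Z_1(i)=f_i-\langle y^i,f\rangle$, and so

$$\delta(Z_1(i)-T_i)=h_i+\langle\delta G\psi_1^i-\alpha Ly^i,x\rangle.$$

The last term is $O(\delta U)$ by Lemma 3.2, (11) and (12). This proves (16). □

## 4. Size of the reduced system

By (16), the residual can be close to zero only where $T_i$ is small or the noise has a sharp peak. We bound the number of such pixels by a shift of the noise that forces the solution to carry mass near $i$.

**Lemma 4.1.** *There is an absolute constant $C_1\ge16$ with the following property. Let $o$ be dark, $t\ge1$ and $\sigma\ge0$. If $p,q$ are positive integers with $\max\{16p,C_1t^2\}\le q\le r/w$, then*

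$$\sum_{i\in Q_{5r}}\mathbb E\Big[1_{\{T_i\le t\}}\exp\big(Z_p(i)-\tfrac12Z_q(i)+\sigma U\big)\Big]\le C_\sigma(qw)^2.\tag{18}$$

**Proof.** Put $R=qw$ and $\varepsilon=\delta_q$. Fix $i\in Q_{5r}$, write $\bar y=\overline{y^i}$, and define

$$\psi=\tfrac12\psi_q^i-\psi_p^i,\qquad\beta=G\psi,\qquad a=G\bar y+\bar\psi.$$

Then $\|a\|\le C$. By Lemma 3.2, $\beta$ vanishes outside $Q_{3r}(i)$, and on that square

$$\tfrac14\beta_q^i-C\varepsilon^{5/3}\le\beta\le\tfrac12\beta_q^i+C\varepsilon^{5/3}.\tag{19}$$

Primes will denote quantities computed from $\xi'=\xi+a$. Thus $f'=f+K\bar y+\bar\beta$ and $|U'-U|\le C$.

Suppose that $T_i\le t$, and let $v=x'-x-\bar y$. By (5),

$$v^T(\mu'-\mu)=-(x+\bar y)^T\mu'-(x')^T\mu+\bar y^T\mu\le\delta t.$$

Also $\mu'-\mu=Hv+\alpha L\bar y-\bar\beta$. Completing the square and using (11),

$$\bar\beta^Tv\ge\alpha v^TLv+\alpha v^TL\bar y-\delta t\ge-\frac\alpha4\bar y^TL\bar y-\delta t\ge-C\delta t.$$

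Consequently,

$$\langle\beta,x'\rangle\ge\langle\beta,x\rangle+\langle\beta,\bar y\rangle-C\delta t.$$

The first term on the right is at least $-C\varepsilon^{5/3}U$, by (19) and (12). The extension of $\bar y$ dominates $y^i$ and has mass at most $C$ on $Q_{3r}(i)$. For large $C_1$ we have $\beta_q\ge c\varepsilon$ on the support of $y$, so the second term is at least $c\varepsilon-C\varepsilon^{5/3}$. Further, $\delta t\le\varepsilon/\sqrt{C_1}$.

We fix $C_1$ large and apply the upper bounds in (19) and Lemma 3.2 to $\langle\beta,x'\rangle$. This gives absolute constants $c_2,C_2>0$ such that

$$\sum_{z\in Q_{3r}(i)}\min\Big\{1,\frac R{|z-i|}\Big\}x_z'\ge c_2-C_2\varepsilon^{2/3}U'.\tag{20}$$

For an arbitrary noise vector $\xi$, let $\mathcal S(\xi)$ be the set of $i\in Q_{5r}$ that satisfy (20) without the primes. We have shown that $T_i\le t$ implies $i\in\mathcal S(\xi+a)$. We claim that

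$$|\mathcal S(\xi)|\le CR^2U^6.\tag{21}$$

If $C_2\varepsilon^{2/3}U\ge c_2/2$, this follows from $|Q_{5r}|\le Cr^2=CR^2\varepsilon^{-4}$. Otherwise, by (12), the terms with $|z-i|>CRU$ contribute at most $c_2/4$ to the sum, for a suitable $C$. Each $i\in\mathcal S(\xi)$ then has mass at least $c_2/4$ within distance $CRU$, inside $Q_{10r}$. Summing over $i$ and using (12) again gives $|\mathcal S(\xi)|\le CR^2U^3$. This proves (21).

We finish with the Gaussian shift formula

$$\mathbb E\big[F(\xi+a)e^{-a^T\xi}\big]=e^{\|a\|^2/2}\,\mathbb EF(\xi),\qquad F\ge0.\tag{22}$$

Here $-a^T\xi=Z_p(i)-\frac12Z_q(i)-\langle y^i,f\rangle$, and $|\langle y^i,f\rangle|\le CU$. Hence the $i$th term of (18) is at most

$$C_\sigma\mathbb E\big[1_{\{i\in\mathcal S(\xi')\}}e^{(\sigma+C)U'}e^{-a^T\xi}\big]\le C_\sigma\mathbb E\big[1_{\{i\in\mathcal S(\xi)\}}e^{(\sigma+C)U}\big].$$

Sum over $i$, and apply (21) and Lemma 3.3. □

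Iterating over the scales removes the term $Z_q$. The result is our main estimate on the residual.

**Lemma 4.2.** *If $o$ is dark, then*

$$\mathbb E\sum_{i\in Q_{5r}}e^{h_i/(2\delta)}\le Cw^2.\tag{23}$$

**Proof.** Let $\sigma$ be the constant $C$ in (16). For $t\ge1$ and $1\le p\le r/w$, put

$$\Phi_t(p)=\sum_{i\in Q_{5r}}\mathbb E\Big[1_{\{T_i\le t\}}\exp\big(\tfrac12Z_p(i)+\sigma U\big)\Big].$$

Since $Z_p(i)$ has bounded variance, $\Phi_t(p)\le Cr^2$. The exponent is the average of $Z_p(i)-\frac12Z_q(i)+\sigma U$ and $\frac12Z_q(i)+\sigma U$. Thus, for $p,q$ as in Lemma 4.1, the Cauchy–Schwarz inequality gives

$$\Phi_t(p)\le Cqw\,\Phi_t(q)^{1/2}.\tag{24}$$

Let $p_j=16^j\lceil C_1t^2\rceil$. If $p_0>r/w$, then $\Phi_t(1)\le Cr^2\le C(p_0w)^2$. Otherwise let $J$ be the last index with $p_J\le r/w$, and put $a_j=\Phi_t(p_j)/(p_jw)^2$. Then $a_J\le C$, and (24) gives $a_j\le C\sqrt{a_{j+1}}$. Backward induction bounds all the $a_j$ by one absolute constant. Using (24) once more, with $p=1$ and $q=p_0$, we obtain in both cases

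$$\Phi_t(1)\le C(p_0w)^2\le Ct^4w^2.$$

By (16) and $T_i\ge0$, the left side of (23) is at most $\sum_{t=1}^\infty e^{-(t-1)/2}\Phi_t(1)\le Cw^2$. □

Both bounds on the size follow from (23).

**Theorem 4.1.** *In the model of Section 2, let $1\le r\le N$ and $0<\lambda\le r^s$. For every dark pixel $o$,*

$$\frac{\mathbb E\,\omega(Q_{4r}(o))}{|Q_{4r}(o)|}\asymp\Big(\frac wr\Big)^2\asymp\max\Big\{r^{-2},\ (\lambda/r^s)^{8/(4s+5)}\Big\}.$$

*In particular, if $x_{\rm true}=0$, the expected order of the matrix (4) satisfies $\mathbb E|\mathcal I_*|\asymp n(w/r)^2$.*

**Proof.** Since $(1+t)^+\le e^t$, (13) and (23) give $\mathbb E\,\omega(Q_{4r})\le Cw^2$.

For the lower bound we first show that

$$\mathbb E\sum_{i\in Q_{4r}}x_i^2\le Cw^{-2}.\tag{25}$$

If $w=1$, this follows from (12). Otherwise $\alpha\asymp\delta w^{2+2s}$ by (7). Then (14), Young's convolution inequality and (12) give

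$$\sum_{i\in Q_{4r}}x_i^2\le Cw^{-2}U^2+Cw^{-4}\sum_{i\in Q_{5r}}(h_i^+/\delta)^2,$$

and (25) follows from (23).

Taking the positive part in (15) gives $\mathbb E\,x(Q_{4r})\ge c$. Hence, by the Cauchy–Schwarz inequality,

$$c\le\big(\mathbb E\,x(Q_{4r})\big)^2\le\mathbb E\,\omega(Q_{4r})\cdot\mathbb E\sum_{i\in Q_{4r}}x_i^2\le Cw^{-2}\,\mathbb E\,\omega(Q_{4r}).$$

If $x_{\rm true}=0$, every pixel is dark. Averaging over $Q_{4r}(\cdot)$ is a symmetric stochastic matrix on $\mathbb R^\Omega$, so $\sum_{o\in\Omega}\omega(Q_{4r}(o))=|Q_{4r}|\,|\mathcal I_*|$. This gives the last claim. □

For both regularizers the two regimes meet at $\lambda=r^{-5/4}$. Below this value, the expected number of unknowns per blur disc is of order one.

## 5. Conditioning of the reduced system

In this section $x_{\rm true}=0$, $r^{-5/4}\le\lambda\le r^s$, and $n$ exceeds a large absolute constant. Put $\ell=\log n$. The extreme eigenvalues depend on the worst part of the image, so we need a bound on $\omega(Q_{4r}(o))$ for all $o$ simultaneously.

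Let $\mathcal G$ be the event that $|f_i|\le\ell$ and $|Z_p(i)|\le\ell$ for all $i\in\Omega$ and $1\le p\le r/w$. Gaussian tail bounds give $\mathbb P(\mathcal G)\ge1-n^{-2}$. On $\mathcal G$ we have $U\le1+\ell$ for every $o$. Then (12), (16), (14) and (7) give, for all $i\in\Omega$,

$$x(Q_{10r}(i))\le C\ell,\qquad h_i\le C\ell\delta,\qquad x_i\le C\ell w^{-2}.\tag{26}$$

We first show that $f$ has few well-separated near-maximizers.

**Lemma 5.1.** *Let $R$ be an integer with $w\le R\le r$. Let $P\subset\Omega$ be nonempty and contained in a cell of mesh at most $r$, and put*

$$P_R=\Big\{i\in P:f_i\ge\max_Pf-\ell^2(R/r)^{1/2}\Big\}.$$

*The probability that $\mathcal G$ holds and $P_R$ meets more than $\ell^{30}$ cells of mesh $R$ is at most $n^{-4}$.*

**Proof.** Let $p=\lceil\ell^8R/w\rceil$ and $\varepsilon=(pw/r)^{1/2}\ge\ell^4(R/r)^{1/2}$. If $\varepsilon>\ell^{-3}$, then $r\le2\ell^{14}R$, and $P$ itself meets at most $\ell^{30}$ cells. So assume $\varepsilon\le\ell^{-3}$.

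Color the cells of mesh $R$ that meet $P$ with at most $C\ell^{20}$ colors, so that cells of one color are at distance at least $\ell^2pw$ from each other. Fix a color. The *height* of a cell is the maximum of $f$ on its intersection with $P$.

Let $d=\lceil\ell\rceil$, and let $\Sigma$ be a set of $d$ cells of this color. Choose a nonrandom pixel $i\in P$ in each of them, and let $a=\ell^{-1}\sum_i\overline{\psi_p^i}$. Then $\|a\|\le C$, and $a^T\xi\le d$ on $\mathcal G$.

Replace $\xi$ by $\xi+a$. By Lemma 3.2 and the properties of $\tau$, the heights of the cells in $\Sigma$ increase by at least $\ell^{-1}(c\varepsilon-Cd\varepsilon^{5/3})$. The heights of the other cells of this color increase by at most $C\ell^{-1}d(\varepsilon\ell^{-2}+\varepsilon^{5/3})$. Since $\varepsilon^{2/3}\le\ell^{-2}$, the difference is at least

$$\ell^{-1}\varepsilon(c-C/\ell)>\ell^2(R/r)^{1/2}.$$

So if every cell of $\Sigma$ meets $P_R$, then after the shift these cells are strictly higher than all the others of their color. For a given noise vector, at most one $\Sigma$ has the latter property.

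Let $Y$ be the number of cells of this color that meet $P_R$. Applying (22) and summing over $\Sigma$ gives

$$\mathbb E\Big[1_{\mathcal G}\binom Yd\Big]\le Ce^d.$$

Since $\binom Yd\ge(Y/d)^d$ for $Y\ge d$, we get $\mathbb P(\mathcal G,\ Y\ge d\ell)\le C(e/\ell)^d$. A union bound over the colors completes the proof. □

On a small enough cell, $Kx$ is almost constant, so the lemma also controls $h$. Put $S=\{i\in\Omega:h_i>-2\delta\}$.

**Lemma 5.2.** *Let $\Lambda=\exp(C_3(\log\log n)^2)$, where $C_3$ is a suitable absolute constant. With probability at least $1-2n^{-2}$, the event $\mathcal G$ holds and, for every $o\in\Omega$, the set $S\cap Q_{5r}(o)$ meets at most $\Lambda$ cells of mesh $w$ and*

$$\omega(Q_{4r}(o))\le\Lambda w^2.\tag{27}$$

**Proof.** Let $R_0=w$ and $R_{j+1}=\lceil(R_jr)^{1/2}\rceil\le r$. Since $r/R_{j+1}\le(r/R_j)^{1/2}$, we have $R_J\ge r/2$ for some $J\le C\log\ell$.

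Let $P$ be the intersection of $\Omega$ with a cell of mesh $R_{j+1}$. On $\mathcal G$, for $i\in S\cap P$ and $z\in P$, Lemma 3.1 and (26) give

$$f_z-f_i=h_z-h_i+(Kx)_z-(Kx)_i\le C\ell\delta+C\ell R_{j+1}/r\le\ell^2(R_j/r)^{1/2}.$$

Thus $S\cap P\subset P_{R_j}$. Apply Lemma 5.1 to all such pairs $(P,R_j)$ with $j<J$, of which there are at most $nJ$. Outside the exceptional events, passing from mesh $R_{j+1}$ to mesh $R_j$ multiplies the size of a cover by at most $\ell^{30}$. Hence $S\cap Q_{5r}(o)$ is covered by $C\ell^{30J}$ cells of mesh $w$.

Only points that fold into this set contribute to the sum in (13), and each contributes at most $C\ell$. This gives (27). □

We can now estimate the spectral condition number $\kappa$ of (4). We set $\kappa=1$ if $\mathcal I_*$ is empty.

**Theorem 5.1.** *In the model of Section 2, let $x_{\rm true}=0$ and $r^{-5/4}\le\lambda\le r^s$, and let $n$ exceed an absolute constant. With $w$ as in (6) and $\Lambda$ as in Lemma 5.2, put*

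$$\kappa_*=(r/w)^{1/2}+w^{2s}.$$

*With probability at least $1-1/n$, we have $\kappa\le\Lambda^3\kappa_*$. If moreover $N\ge r\log n$ and $w\ge\Lambda$, then with probability at least $1-1/n$,*

$$\Lambda^{-3}\kappa_*\le\kappa\le\Lambda^3\kappa_*.$$

**Proof.** We work on the event of Lemma 5.2. Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme eigenvalues of $H_{\mathcal I_*\mathcal I_*}$. By (7), $\kappa_*\asymp(w^2+\alpha)w^{2s}/\alpha$.

*Upper bound.* By (27), the row sums of $K_{\mathcal I_*\mathcal I_*}$ are at most $\Lambda w^2$. Hence $\theta_{\max}\le\Lambda w^2+8\alpha$.

For $s=0$ we have $\theta_{\min}\ge\alpha$. For $s=1$, take $R=C\Lambda^{1/2}w$ with $C$ large. If $R\le r$, then (27) bounds the row sums of $(A_R)_{\mathcal I_*\mathcal I_*}$ by $1/2$. For $v$ supported in $\mathcal I_*$, (8) then gives

$$\tfrac12\|v\|^2\le v^T(I-A_R)v\le CR^2v^TLv.$$

If $R>r$, we use the second inequality in (8) instead. Either way $\theta_{\min}\ge c\alpha/(\Lambda w^2)$. Thus $\kappa\le C\Lambda^2\kappa_*\le\Lambda^3\kappa_*$ for both values of $s$.

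*Lower bound.* Since $N\ge r\ell$, there are at least $c\ell^2$ disjoint squares $Q_{10r}(o)\subset\Omega$. The corresponding variables $\langle y^o,f\rangle$ are independent. Except with probability $e^{-c\ell^2}\le n^{-2}$, one of them exceeds $1$. Fix such an $o$. By (15) and (26),

$$x(Q_{3r})\ge c,\qquad\omega(Q_{3r})\ge cw^2/\ell.\tag{28}$$

So some cell of mesh $r$ contains at least $cw^2/\ell$ inactive pixels. Testing with their indicator and using Lemma 3.1 gives $\theta_{\max}\ge cw^2/\ell$. The diagonal entries give $\theta_{\max}\ge\alpha$. It remains to prove

$$\theta_{\min}\le C\ell^4\Lambda^2\alpha w^{-2s},\tag{29}$$

for then $\kappa\ge c\ell^{-5}\Lambda^{-2}\kappa_*\ge\Lambda^{-3}\kappa_*$.

Let $v\ne0$ have zero sum and be supported in $\mathcal I_*\cap Q_w(i)$, with $i\in Q_{4r}$. Reflections play no role for such a vector. By Lemma 3.1 and (7),

$$\langle v,Kv\rangle=\sum_{z,z'}v_zv_{z'}\big(K(z-z')-1\big)\le C\delta^2w^2\|v\|^2\le C\alpha w^{-2s}\|v\|^2.$$

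It therefore suffices to find such a $v$ with

$$\langle v,Lv\rangle\le C\ell^4\Lambda^2w^{-2s}\|v\|^2.\tag{30}$$

If $s=0$, then $\mathcal I_*\subset S$. Since $cw^2/\ell>\Lambda$, (28) and Lemma 5.2 show that two inactive pixels $z,z'\in Q_{3r}$ share a cell of mesh $w$. Take $v=e_z-e_{z'}$.

If $s=1$, consider the entry-wise products $y^ix$ for $i\in Q_{4r}$. By (17), (26) and (7), $Lx\le C\ell w^{-4}$. Then (9), (11) and (26) give

$$\sum_i\langle y^ix,L(y^ix)\rangle\le C\ell w^{-8}\sum_ix(Q_w(i))\le C\ell^2w^{-6}.$$

On the other hand, (27) and (28) give

$$\sum_i\|y^ix\|^2\ge\|y\|^2\sum_{z\in Q_{3r}}x_z^2\ge c\Lambda^{-1}w^{-4}.$$

So some $u=y^ix\ne0$ satisfies $\langle u,Lu\rangle\le\vartheta\|u\|^2$, where $\vartheta=C\ell^2\Lambda w^{-2}\le1$.

Put $v_z=(z_1-a)u_z$, with the real number $a$ chosen so that $v$ has zero sum. Since $u\ge0$, we have $|z_1-a|\le2w$ on $Q_w(i)$. Hence $\langle v,Lv\rangle\le C(w^2\vartheta+1)\|u\|^2$. With $\mathbf e=(1,0)$, summation by parts gives

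$$\tfrac12\|u\|^2\le\sum_zu_zu_{z+\mathbf e}=\sum_zv_z(u_{z-\mathbf e}-u_{z+\mathbf e})\le2\vartheta^{1/2}\|v\|\,\|u\|.$$

Thus $v\ne0$ and $\langle v,Lv\rangle\le C\vartheta(w^2\vartheta+1)\|v\|^2$. This proves (30), and hence (29). □

By (6), $\kappa_*$ has the order given in (3).

For $B=I$, the full matrix has condition number of order $\lambda^{-2}$ in this range. Its largest eigenvalue is $1+\lambda^2$. Its smallest lies between $\lambda^2$ and $\lambda^2+Cr^{-3}\le C\lambda^2$, as one sees by testing with the difference of two adjacent unit vectors. Under the assumptions of the two-sided bound, reduction therefore replaces the condition number by its fifth root, up to $n^{o(1)}$.

For $B=\nabla$, the quantity $\kappa_*$ is not monotone in $\lambda$. Its smallest order is $r^{2/5}$, attained at $\lambda\asymp r^{-4/5}$.

## 6. Conclusion

For out-of-focus blur with white Gaussian noise and $0<\lambda\le r^s$, we have determined up to absolute constants the expected number of unknowns that a dark region contributes to the reduced Newton system. For a black image, and under the assumptions of Theorem 5.1, we have also determined the condition number up to a factor $\exp(O((\log\log n)^2))$. The constants are not explicit, so the results describe the scaling in $r$ and $\lambda$ and do not predict the percentages measured in [1] at $r=3$. The conditioning in the presence of bright objects, and the corresponding laws for smooth blurs, remain open.
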